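\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Defi}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\supp}{supp}
\def\Zplus{\mathbb{Z}_{\ge 0}}
\def\cA{\mc A}\def\cV{\mc V}\def\cF{\mc F}\def\cS{\mc S}
\def\cU{\mc U}\def\cR{\mc R}\def\cT{\mc T}
\def\ba{\mathbf a}\def\bb{\mathbf b}\def\be{\mathbf e}\def\bff{\mathbf f}
\def\bo{\mathbf o}\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}
\def\by{\mathbf y}\def\bz{\mathbf z}

\title{Swap Sizes for Multidimensional Multiset Sum\\ with Missing Household Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

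\begin{document}
\maketitle

\begin{abstract}
Synthetic Census microdata can be generated by a Markov chain that exchanges $k$
households at a time while preserving the published totals of a block. Dwork,
Greenewald, and Raghavan proved that $k=2$ makes this chain irreducible when the
household types fill a hyperrectangle. Real catalogs of household types have
gaps, and the guarantee does not cover them.

We ask how large $k$ must be when $s$ types are missing, and we show that the
worst-case answer is $\exp(s^{1/3+o(1)})$. Swaps of size
$\exp(O(s^{1/3}\log s))$ always suffice, regardless of the dimension, the side
lengths, and the block, and swaps of size $\exp(\Omega(s^{1/3}))$ can be
necessary. The same bounds hold for Markov bases of the complete independence
model on multiway tables with $s$ structural zeros, and for the equations of
Segre--Veronese varieties projected from $s$ coordinate points. Random gaps obey
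the same law: if each vertex of $\{0,1\}^q$ is missing with a fixed probability
in $(0,1)$, the swap size needed to connect every block is
$\exp(q^{1/3+o(1)})$ with high probability.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The US Census Bureau publishes aggregate counts for each Census block, together
with a sample of households that carries only coarse location information.
\citet{dgr} combine the two sources to generate synthetic microdata. They treat
the sample as a catalog of household types, each an integer vector, and for each
block they sample a multiset of types that adds up to the published counts. Their
main tool is the \emph{reduced chain}, which repeatedly replaces $k$ households
by $k$ others with the same sum.

For this chain to sample correctly, its swaps must connect all solutions.
\citet{dgr} prove that $k=2$ suffices if the catalog contains every integer point
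of a hyperrectangle. Their catalogs do not have this property, and they offer the
intuition that a nearly complete catalog should behave similarly. This raises a
quantitative question. If $s$ points of the hyperrectangle are missing, how large
can the necessary swap size be? It is not clear at the outset that any function
of $s$ bounds it, since the dimension and the side lengths are unrestricted.

We show that the answer is $\exp(s^{1/3+o(1)})$. In one direction, deleting
$O(\log^3 m)$ types can leave a block of $m$ households with two solutions that
have no type in common. In the other, deleting $o((\log m/\log\log m)^3)$ types
can never make swaps of size $m$ necessary. \citet{dgr} also suggest studying
irreducibility when types are missing at random. Our methods determine the swap
size in that model too, up to a logarithmic factor in the exponent when the
probability of being missing is constant.

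The lower bounds come from a short doubling construction, so our main
contribution is the upper bound. At a high level, we describe each household by
how it deviates from one very common type. Households with at most two deviations
behave like edges of a graph, and relations among them decompose into short ones.
Households with three deviations can encode exponentially long relations.
However, $t$ such households with disjoint deviations can be recombined in about
$t^3$ ways, and $s$ gaps cannot block all of them once $t\gg s^{1/3}$. We use
these recombinations to break up other households. This confines the difficulty
to $O(s^{1/3})$ coordinates, where a bound exponential in the dimension is good
enough.

\paragraph*{Organization of the paper.}
Section~\ref{sec:formulation} defines the problem and states our results, and
Section~\ref{sec:related} compares them with earlier work.
Section~\ref{sec:lower} gives the construction behind the lower bounds. In
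Section~\ref{sec:resilient}, we bound the swap size of any catalog with a
property that we call resilience. Section~\ref{sec:main} deduces the main
theorems, and Section~\ref{sec:discussion} discusses what they leave open.

\section{Problem Formulation}
\label{sec:formulation}

\paragraph*{Notation.}
Bold letters are integer vectors, calligraphic letters are sets, and $W,X,Y,Z$
are finite multisets of vectors, whose members are counted with multiplicity. We
write $\bv[a]$ for an entry of $\bv$, $\supp\bv$ for its support, and
$\bv(\cS)\triangleq\sum_{a\in\cS}\bv[a]$. A nonnegative vector $\bv$ \emph{meets}
$\cS$ if $\bv(\cS)>0$. The order $\preceq$ is entrywise, $\be_a$ is a unit
vector, and $[d]\triangleq\{1,\dots,d\}$.

\subsection{Catalogs and swaps}

A \emph{catalog} is a finite set $\cV$ of integer vectors, called \emph{types}. A
\emph{block} specifies a number $m$ of households and a total vector. Its
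\emph{solutions} are the multisets of $m$ types with that total. A
\emph{$k$-swap} replaces at most $k$ members of a multiset by equally many types
with the same sum.

\begin{Defi}[Swap size]
The \emph{swap size} $\kappa(\cV)$ is the least $k\ge2$ such that any two
solutions of any block are joined by a sequence of $k$-swaps.
\end{Defi}

Thus $\kappa(\cV)\le k$ exactly when the reduced chain with parameter $k$ is
irreducible on every block with at least $k$ households. By \citet{ds},
$\kappa(\cV)$ is also the least $k\ge2$ such that the homogeneous toric ideal of
$\cV$ is generated in degree at most $k$. It is often called the Markov degree.

\subsection{Complete catalogs}

Census encodings contain categorical attributes as well as counts, so we allow
complete catalogs that are more general than hyperrectangles. Partition a set
$[d]$ of \emph{letters} into nonempty \emph{groups} $\mc G_1,\dots,\mc G_q$, and
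choose positive integers $L_1,\dots,L_q$. We call
\[
  \cA\triangleq\{\bv\in\Zplus^d:\ \bv(\mc G_g)=L_g\text{ for all }g\in[q]\}
\]
a \emph{frame} of \emph{width} $\Lambda\triangleq d+\sum_gL_g\ge2$. An element of
$\cA$ is a multiset of letters, $L_g$ of which come from group $g$.

If every group has two letters, then dropping one of them identifies $\cA$ with
the hyperrectangle $\prod_g\{0,\dots,L_g\}$, and this identification preserves
swaps. If every $L_g$ is 1, then $\cA$ is the set of cells of a $q$-way table,
solutions are tables with given one-way margins, and missing types are structural
zeros. In general, $\cA$ is the exponent set of a Segre--Veronese embedding.

\subsection{Formal problem definition and results}

\begin{problem}
How large can $\kappa(\cV)$ be if $\cV$ is obtained from a frame by deleting at
most $s$ types?
\end{problem}

\begin{theorem}
\label{thm:main}
\leavevmode
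\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that for every $s\ge2$, every
  frame $\cA$, and every $\cV\subseteq\cA$ with $|\cA\setminus\cV|\le s$,
  \[ \kappa(\cV)\le\exp\bigl(Cs^{1/3}\log s\bigr). \]
\item[(b)] For every $r\ge2$, a catalog with $\kappa(\cV)\ge2^r-1$ can be
  obtained by deleting at most $6r^3$ points of $\{0,1\}^{3r}$, or at most $r^3$
  cells of an $r\times r\times r$ table.
\end{enumerate}
\end{theorem}

A random catalog may miss exponentially many types, and then
Theorem~\ref{thm:main}(a) says little. Its proof nevertheless applies, with a much
smaller quantity $\sigma$ in the role of $s$.

\begin{theorem}
\label{thm:random}
Fix $L\ge1$ and $p_0<1$. There are $c,C>0$ with the following property. Form $\cV$
by deleting each point of $\{0,\dots,L\}^q$ independently with probability
$p=p(q)\in(0,p_0]$, and let $\sigma\triangleq q/\log(2/p)$. With probability
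tending to 1 as $q\to\infty$,
\[
  c\,\sigma^{1/3}\le\log\kappa(\cV)\le C\bigl(\sigma^{1/3}+\log^2q\bigr)\log q .
\]
\end{theorem}

Taking $L=1$ and $p=1/2$, the largest degree of a minimal generator of the toric
ideal is $\exp(q^{1/3+o(1)})$ for almost every $0/1$ polytope in $\mathbb R^q$.

\section{Related work}
\label{sec:related}

\paragraph*{Complete and nearly complete catalogs.}
Every frame has swap size 2 \citep[see][]{sturmfels,ahot}; the hyperrectangle
lemma of \citet{dgr} is a special case. For frames with one group, \citet{cmn}
show that deleting a single type other than a vertex leaves $\kappa\le3$, that 3
can occur, and that $\kappa=2$ if all types supported on at most
$\lceil(d+1)/2\rceil$ letters are kept. General bounds on Graver bases give
$\kappa\le\Lambda^{O(d)}$ for every subset of a frame \citep{sturmfels,ehk}, which
is $\exp(O(q\log q))$ for subsets of $\{0,1\}^q$. We know of no earlier bound in
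terms of $s$ alone that covers all hyperrectangles or all multiway tables.

\paragraph*{Structural zeros.}
For two-way tables, \citet{at} show that the minimal Markov basis consists of the
chordless cycles of permitted cells. A chordless cycle of $2k$ cells requires
$k^2-2k$ zeros, so $\kappa\le1+\sqrt{s+1}$ in that case. \citet{ry} study how to
compute Markov bases for incomplete tables, and \citet{gp} give combinatorial
criteria for degree bounds in terms of hypergraphs. \citet{do} show that
three-way tables with forbidden cells can encode arbitrary bounded integer
programs, building large coefficients by repeated doubling. Our
Example~\ref{ex:doubling} is a compact instance of this known phenomenon.
Theorem~\ref{thm:main}(a) shows that no construction, in any number of ways, does
substantially better for its number of zeros.

\paragraph*{Random subsets of the cube.}
Recent work on random $0/1$ polytopes has focused on the expansion of their graphs
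\citep{gt,cdls}. Closest to Theorem~\ref{thm:random} is the work of
\citet{morales}, who shows that almost all $0/1$ polytopes are not normal by
finding a fixed bad pattern in one of many disjoint subcubes. Our lower bound also
uses disjoint subcubes. For constant $p$, prescribing an entire subcube is
possible only in dimension $O(\log q)$, which cannot force a swap size above
$q^{O(\log\log q)}$. We prescribe only the points near one corner.

\paragraph*{Techniques.}
Lemma~\ref{lem:zerosum} adapts the two-level Steinitz argument that \citet{ehk}
use for block-structured integer programs. Allowing free copies of one type is a
standard localization, used for degree bounds by \citet{michalek}. Our catalysts
play a role similar to the absorbers of \citet{rrs}.

\section{Catalogs That Require Large Swaps}
\label{sec:lower}

The construction chains together copies of the identity
$2\cdot(0,0,0)+(1,1,1)=(1,0,0)+(0,1,0)+(0,0,1)$, so that multiplicities double
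from one copy to the next.

\begin{example}[A doubling catalog]
\label{ex:doubling}
For $r\ge2$, index $3r$ coordinates by $[r]\times[3]$. Define
\[
  \ba_i\triangleq\be_{i,1}+\be_{i,2}+\be_{i,3},\qquad
  \bb_{i,j}\triangleq\ba_i-\be_{i,j}+\be_{i+1,j},
\]
and let $\mc E_r\triangleq\{\ba_1,\ba_r\}\cup\{\bb_{i,j}:i\in[r-1],\,j\in[3]\}$.
\end{example}

\begin{restatable}{lemma}{lemdoubling}
\label{lem:doubling}
Let $\cV\subseteq\{0,\dots,L\}^{3r}$ be a catalog whose types of coordinate sum at
most 3 are exactly those in $\mc E_r$. Then some block of $2^r-1$ households has
exactly two solutions, and they have no type in common.
\end{restatable}

The proof is in Appendix~\ref{app:lower}. On this block, the reduced chain cannot
move at all unless it replaces every household at once. The hypothesis concerns
only $O(r^3)$ points, so the rest of the hyperrectangle may be complete.

\section{Resilient Catalogs}
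\label{sec:resilient}

We now isolate the property that our two upper bounds share. Throughout this
section, fix a frame $\cA$ of width $\Lambda$, a catalog $\cV\subseteq\cA$, and an
integer $s\ge2$. Set
\[
  \ell\triangleq2\lceil\log_2s\rceil+6,\qquad
  t\triangleq\lceil21s^{1/3}\rceil+2\ell^2,\qquad
  Q\triangleq\Lambda^{3\ell}.
\]
The lemmas in this section are proved in Appendix~\ref{app:resilient}.

\subsection{Defining resilience}

A \emph{splitting} of a sum of two (or three) elements of $\cA$ is an ordered pair
(or triple) of elements of $\cA$ with that sum. It is \emph{present} if all of its
entries lie in $\cV$. Let $\phi(\bv)\triangleq\sum_{a\in[d]}a\,\bv[a]$.

A \emph{base} is an element $\bo\in\cA$ with $|\supp\bo|\le q+\ell$. An
\emph{atom} over $\bo$ is an element $\bv\in\cA$ with
$|\supp\bv\setminus\supp\bo|\le\ell$. There are at most $Q$ atoms over a base.
Indeed, there are at most $\Lambda^{2\ell}$ choices for the entries outside
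$\supp\bo$, and then at most $\Lambda^\ell$ choices for the others, since one entry
in each group is determined by the rest.

A \emph{ladder} over $\bo$ is a sequence of atoms $\bu_1,\bu_2,\dots$ such that
$\bu_i(\cR_i)\ge3$ for every $i$, where
\[
  \cR_i\triangleq\supp\bu_i\setminus\supp(\bo+\bu_1+\dots+\bu_{i-1})
\]
is the $i$th \emph{rung}. In words, each atom brings at least three new letters,
counted with multiplicity. The rungs are disjoint, and $1\le|\cR_i|\le\ell$. A
\emph{stage} is an interval of indices whose rungs have total size in $[t,t+\ell)$.

\begin{Defi}[Resilience]
The catalog $\cV$ is \emph{$s$-resilient} if the following hold.
\begin{enumerate}
\item[(R1)] If $\bu,\bv\in\cA$ and $|\supp(\bu+\bv)|>q+\ell$, then $\bu+\bv$ has a
  present splitting $(\by,\by')$ with $\phi(\by)\ne\phi(\by')$.
\item[(R2)] If $\bv\in\cA$ is not an atom over the base $\bo$, then $\bo+\bv$ has a
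  present splitting in which both entries have a letter outside $\supp\bo$.
\item[(R3)] If a ladder over a base consists of three consecutive stages, then
  there are indices $h<i<j$, one in each stage, such that $\bu_h+\bu_i+\bu_j$ has
  a present splitting in which all three entries meet $\cR_j$.
\end{enumerate}
\end{Defi}

\begin{restatable}{lemma}{lemmany}
\label{lem:many}
For each instance of the hypothesis of (R1), (R2), or (R3), there are more than $s$
splittings of the required form, not necessarily present, no two of which share an
entry. In particular, if $|\cA\setminus\cV|\le s$, then $\cV$ is $s$-resilient.
\end{restatable}

This lemma is the source of the cube root. In (R3), we can arrange for every entry
of the splitting to contain a new letter from each of the three atoms. Each entry
then identifies the triple $(h,i,j)$, so one missing type spoils only $O(1)$ of
$\Omega(t^3)$ options.

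\subsection{Properties of resilient catalogs}

For the rest of this section, assume that $\cV$ is $s$-resilient. We first arrange
for one type to be very common.

\begin{restatable}{lemma}{lembase}
\label{lem:base}
Every multiset of types can be transformed by 2-swaps into one that has at most
$\Lambda^2Q$ distinct types and in which every repeated type is a base.
\end{restatable}

Now fix a base $\bo\in\cV$, and think of copies of $\bo$ as free. Write
\[
  \hat\bv\triangleq\bv-\bo,\qquad \hat Y\triangleq\sum_{\by\in Y}\hat\by,\qquad
  \Gamma\triangleq\{\hat Y:Y\text{ is a multiset of types in }\cV\}.
\]
Note that $\|\hat\bv\|_1\le2\Lambda$ and that $\Gamma$ is closed under addition. If
$\bv\in\cV$ is not an atom, (R2) gives $\hat\bv=\hat\by+\hat\by'$ with
$\by,\by'\in\cV$. The letters of $\bv$ outside $\supp\bo$ are divided between $\by$
and $\by'$, and each receives at least one. Repeating this, we obtain
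$\hat\bv=\hat Y$ for a multiset $Y$ of at most $\Lambda$ atoms in $\cV$. We call
this \emph{atomizing} $\bv$.

A \emph{core} is a set of letters $\cS\supseteq\supp\bo$, and its \emph{rank} is
$|\cS|-q$. A vector $\bw\in\mathbb Z^d$ is \emph{$\cS$-thin} if it sums to zero on
every group, $\|\bw\|_\infty\le\Lambda$, and $\sum_{a\notin\cS}|\bw[a]|\le2$.
Relations among thin vectors decompose into parts whose size is exponential only
in the rank.

\begin{restatable}{lemma}{lemzerosum}
\label{lem:zerosum}
Let $\cS$ be a core of rank at most $R$, and let $B\triangleq\Lambda^{8R+4}$. Every
multiset of $\cS$-thin vectors with sum $\bw$ can be partitioned into a possibly
empty \emph{main part}, with sum $\bw$ and size at most $B\|\bw\|_1$, and further
parts, each with sum $\mathbf 0$ and size at most $B$.
\end{restatable}

A \emph{catalyst} is a set $\cU\subseteq\cV$ of atoms that can be ordered to form a
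ladder consisting of two stages. The next lemma says that a set of atoms either is
already thin for a small core or contains a catalyst, which can break \emph{every}
type into thin pieces.

\begin{restatable}{lemma}{lemcatalyst}
\label{lem:catalyst}
\leavevmode
\begin{enumerate}
\item[(a)] If a set $\mc H\subseteq\cV$ of atoms contains no catalyst, then there
  is a core $\cS$ with $|\cS\setminus\supp\bo|\le2(t+\ell)$ such that $\hat\bu$ is
  $\cS$-thin for all $\bu\in\mc H$.
\item[(b)] If $\cU$ is a catalyst, then there is a core $\cS$ with
  $|\cS\setminus\supp\bo|\le3(t+\ell)$ such that for every $\bv\in\cV$, the vector
  $\hat\bv$ is a sum of at most $P\triangleq3\Lambda^2$ \emph{pieces}. Here a piece
  is an $\cS$-thin vector of the form $\hat\by$ with $\by\in\cV$ or $-\hat\bu$
  with $\bu\in\cU$.
\end{enumerate}
\end{restatable}

A piece $-\hat\bu$ records a borrowed copy of $\bu$, which can be repaid if the
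multiset at hand has many copies. Combining the last two lemmas shows that any
type that can be produced from a multiset can be produced from a small part of it.

\begin{restatable}{lemma}{lemextract}
\label{lem:extract}
There is a positive integer $K=\Lambda^{O(t)}$, depending only on $\Lambda$ and
$s$, with the following property. Let $X$ be a multiset of types and let
$\bv\in\cV$ satisfy $\hat X-\hat\bv\in\Gamma$. Then $\hat X_1=\hat\bv+\hat Z$ for
some $X_1\subseteq X$ and some multiset of types $Z$, both of size at most $K$.
\end{restatable}

\subsection{The swap size of a resilient catalog}

\begin{theorem}
\label{thm:resilient}
If $\cV$ is an $s$-resilient subset of a frame of width $\Lambda$, then
\[ \log\kappa(\cV)=O\bigl((s^{1/3}+\log^2s)\log\Lambda\bigr). \]
\end{theorem}

\begin{proof}
Let $k\triangleq\Lambda^2Q(K+1)=\Lambda^{O(t)}$. We show by induction on $m$ that
any two solutions $X,X'$ of a block of $m$ households are joined by $k$-swaps. If
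$m\le k$, one swap suffices. Otherwise, by Lemma~\ref{lem:base}, we may assume that
$X$ contains at least $K+1$ copies of a base $\bo$.

Pick $\bv\in X'$. Since $\hat X=\hat X'$, we have $\hat X-\hat\bv\in\Gamma$. Take
$X_1$ and $Z$ from Lemma~\ref{lem:extract}, and pad both $X_1$ and $\{\bv\}\cup Z$
with copies of $\bo$ to size $K+1$. The padded multisets have the same sum, and the
first is contained in $X$. Hence one $k$-swap transforms $X$ into a solution
containing $\bv$. Remove one copy of $\bv$ from this solution and from $X'$, and
apply the induction hypothesis.
\end{proof}

\section{Worst-Case and Random Gaps}
\label{sec:main}

\subsection{Worst-case gaps}

Theorem~\ref{thm:resilient} still depends on the width of the frame. The following
lemma, proved in Appendix~\ref{app:compress}, removes this dependence.
Intuitively, few letters are needed to tell $s$ missing types apart. The other
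letters matter only because they can keep a household from being exactly equal to
a missing type, and one extra bit can record this.

\begin{restatable}{lemma}{lemcompress}
\label{lem:compress}
There is an absolute constant $C'$ such that the following holds for all
$s,k\ge2$. Suppose that every catalog missing at most $2s$ types from a frame of
width at most $s^{C'}$ has swap size at most $k$. Then so does every catalog
missing at most $s$ types from any frame.
\end{restatable}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:many} and Theorem~\ref{thm:resilient}, the hypothesis of
Lemma~\ref{lem:compress} holds with $\log k=O(s^{1/3}\log s)$. This proves (a).

For (b), delete from $\{0,1\}^{3r}$ all points of coordinate sum at most 3 that are
not in $\mc E_r$. There are at most $\sum_{i\le3}\binom{3r}{i}\le6r^3$ of them, and
Lemma~\ref{lem:doubling} applies. The lemma also applies to $\cV=\mc E_r$. Each
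element of $\mc E_r$ has exactly one letter $(i,j)$ for each $j\in[3]$, so
$\mc E_r$ is a set of cells of an $r\times r\times r$ table.
\end{proof}

\subsection{Random gaps}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
There are $\eta,\theta>0$, depending only on $p_0$, such that
\[
  1-(1-p)^3\le(p/2)^\eta\quad\text{and}\quad\min(p,1-p)\ge(p/2)^\theta
  \qquad\text{for all }p\in(0,p_0].
\]

For the upper bound, regard $\{0,\dots,L\}^q$ as a frame $\cA$ of width $(L+2)q$,
and take $s\triangleq\lceil4\sigma\log(L+1)/\eta\rceil+1=O(q)$. Splittings that
share no entry are present independently. By Lemma~\ref{lem:many}, each instance of
(R1)--(R3) therefore fails with probability at most
$(p/2)^{\eta s}\le(L+1)^{-4q}$. A stage has fewer than $t+\ell$ atoms, so the number
of instances is at most
\[ 2|\cA|^2+|\cA|\,(Q+1)^{3(t+\ell)}. \]
Since $(t+\ell)\log(Q+1)=O(q^{1/3}\log^2q)$, this is at most $(L+1)^{3q}$ for large
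$q$. Thus $\cV$ is $s$-resilient with probability at least $1-(L+1)^{-q}$, and
Theorem~\ref{thm:resilient} gives the bound.

For the lower bound, let $r\triangleq\lfloor c_1\sigma^{1/3}\rfloor$, where $c_1>0$
satisfies $11\theta c_1^3=(\log2)/4$. If $r<2$, the bound follows from
$\kappa\ge2$. Otherwise, fix each of the last $q-3r$ coordinates at $0$ or $L$. For
large $q$, this gives at least $2^{q/2}$ disjoint faces, each a copy of
$\{0,\dots,L\}^{3r}$. The hypothesis of Lemma~\ref{lem:doubling} prescribes the
status of at most $\binom{3r+3}{3}\le11r^3$ points. It therefore holds on each face
independently with probability at least $(p/2)^{11\theta r^3}\ge2^{-q/4}$, and with
high probability it holds on some face. If one solution of a block lies in such a
face, then all of its solutions do, because the totals in the fixed coordinates are
extreme. Hence $\kappa(\cV)\ge2^r-1$.
\end{proof}

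\section{Discussion and Limitations}
\label{sec:discussion}

The hyperrectangle guarantee is robust in the sense that a bounded number of gaps
requires only bounded swaps, in every dimension. It is fragile in the sense that a
catalog can contain all but an exponentially small fraction of the hyperrectangle
and still require exponentially large swaps. The density of a catalog alone
therefore cannot justify a small choice of $k$.

Our results concern the worst block for a given catalog. They are consistent with
the finding of \citet{dgr} that $k=3$ connected every Census block in their
sample, and the constants in our upper bound are far too large to guide practice.
We also address irreducibility only, and not mixing time.

Finally, our bounds on $\log\kappa$ differ by a factor of $\log s$. This factor
comes from Lemma~\ref{lem:zerosum}, which pays a power of $\Lambda$ for each
dimension of the core. We do not know whether swaps of size $\exp(O(s^{1/3}))$
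always suffice.

\clearpage
\appendix

\paragraph*{Organization of the appendix.}
Appendices~\ref{app:lower}, \ref{app:resilient}, and~\ref{app:compress} restate and
prove the lemmas of Sections~\ref{sec:lower}, \ref{sec:resilient},
and~\ref{sec:main}. They use three published results.
\begin{itemize}
\item \emph{K\H{o}nig's edge-coloring theorem.} A bipartite graph of maximum degree
  3 has a proper edge coloring with three colors.
\item \emph{The Steinitz lemma} \citep{gs}. Finitely many vectors of norm at most 1
  that sum to zero in an $R$-dimensional normed space can be ordered so that every
  partial sum has norm at most $R$.
\item \emph{Sorting} \citep[Theorem~14.2]{sturmfels}. For any nonnegative integer
  vector $\bb$ and positive integer $n$, the catalog of integer vectors $\by$ with
  $\mathbf 0\preceq\by\preceq\bb$ and $\|\by\|_1=n$ has swap size 2.
\end{itemize}

\section{Omitted Proofs from Section~\ref{sec:lower}}
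\label{app:lower}

\lemdoubling*
\begin{proof}
Consider an integer relation
$\alpha\ba_1+\beta\ba_r+\sum_{i,j}\lambda_{i,j}\bb_{i,j}=\mathbf 0$. Its coordinates
$(r,j)$, $(i,j)$ for $1<i<r$, and $(1,j)$ read
\[
  \beta+\lambda_{r-1,j}=0,\qquad
  \lambda_{i-1,j}+\sum_{j'\ne j}\lambda_{i,j'}=0,\qquad
  \alpha+\sum_{j'\ne j}\lambda_{1,j'}=0 .
\]
These equations hold exactly when $\lambda_{i,j}=-\beta(-2)^{r-1-i}$ and
$\alpha=-\beta(-2)^{r-1}$. Hence every integer relation on $\mc E_r$ is an integer
multiple of the one with $\beta=1$.

Let $X$ and $X'$ be the positive and negative parts of that relation. They have the
same total and no common type. They have the same size because every type in
$\mc E_r$ has coordinate sum 3, and their sizes add up to
$1+3(2^{r-1}-1)+2^{r-1}=2(2^r-1)$. In any solution of their block, the average
coordinate sum is 3, which is the minimum over $\cV$. So every solution uses only
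types in $\mc E_r$ and has multiplicities $X+n(X'-X)$ for an integer $n$.
Nonnegativity forces $n\in\{0,1\}$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:resilient}}
\label{app:resilient}

\subsection{Counting splittings}

We can write two or three elements of $\cA$ as the rows of an array of letters, with
$L_g$ columns devoted to group $g$. Permuting the letters within each column gives a
splitting of their sum.

\lemmany*
\begin{proof}
Two splittings of the same sum into two entries are equal, reversals of each other,
or disjoint. For (R1) and (R2), it therefore suffices to find $4s$ distinct
splittings of the required form.

\emph{Condition (R1).} Suppose $\bu+\bv$ has $n_g$ distinct letters in group $g$.
Arrange its letters in two rows so that, for each $g$, some $\lfloor n_g/2\rfloor$
special columns contain $2\lfloor n_g/2\rfloor$ distinct letters. Flipping subsets of
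the special columns gives
\begin{equation}
  \label{eq:flips}
  2^{\sum_g\lfloor n_g/2\rfloor}\quad\text{distinct splittings of }\bu+\bv .
\end{equation}
Here $\sum_g\lfloor n_g/2\rfloor\ge\sum_g(n_g-1)/2\ge\ell/2$, so there are at least
$8s$ of them. Flipping the first special column changes $\phi(\by)-\phi(\by')$, so
this difference is nonzero for at least half of them.

\emph{Condition (R2).} Write $\bo$ and $\bv$ as rows, and choose $\ell$ columns in
which $\bv$ has distinct letters outside $\supp\bo$. Flipping a nonempty proper
subset of these columns gives $2^\ell-2\ge4s$ distinct splittings of the required
form.

\emph{Condition (R3).} Call a triple $h<i<j$ with one index in each stage
\emph{clean} if none of $\bu_h,\bu_i,\bu_j$ meets the rung of either of the other
two. An atom never meets a later rung. It meets at most $\ell$ rungs in all, and
these have total size at most $\ell^2$. Choosing $j$, then $i$, then $h$, we get
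\begin{equation}
  \label{eq:clean}
  \sum_{(h,i,j)\text{ clean}}|\cR_h|\,|\cR_i|\,|\cR_j|
  \ge t(t-\ell^2)(t-2\ell^2)\ge21^3s .
\end{equation}

Fix a clean triple and write its atoms as rows. In each row, mark three cells that
hold letters of that row's rung. The marked cells are the edges of a bipartite graph
between rows and columns with maximum degree 3. Color them properly with the colors
$1,2,3$. In each column with a marked cell, permute the letters so that every marked
letter moves to the row named by its color. Each original row uses all three colors,
so each new row meets all three rungs, whatever we do in the unmarked columns.

Let $\cR$ be the largest of the three rungs, and put $n\triangleq|\cR|$ and
$b\triangleq\max(0,\lfloor(n-9)/2\rfloor)$. At most nine columns are marked, so we
can choose $2b$ unmarked columns that hold distinct letters of $\cR$. Since the
triple is clean, each of them holds exactly one letter of $\cR$. Pair up these
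columns. For each pair, send its two letters of $\cR$ either to rows 1 and 2 or to
rows 2 and 3, respectively. This gives $2^b$ splittings, and for each
$\rho\in[3]$, the restriction of row $\rho$ to $\cR$ determines all $b$ choices.
Moreover,
\[ 2^b\ge n^3/1000\ge|\cR_h|\,|\cR_i|\,|\cR_j|/1000 . \]
The first inequality can be checked directly for $n\le12$, and it extends to all $n$
because $(n+2)^3\le2n^3$ for $n\ge8$.

Any entry $\by$ of one of these splittings determines its clean triple. Indeed, $j$
is the last index whose rung meets $\by$. Then $i$ is the last index whose rung meets
$\by$ but not $\bu_j$, and $h$ is the last whose rung meets $\by$ but neither $\bu_j$
nor $\bu_i$. Hence an element of $\cA$ occurs in at most three of our splittings, at
most once in each row. By~\eqref{eq:clean}, we have constructed at least
$21^3s/1000>9s$ splittings. Each shares an entry with at most nine of them,
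including itself, so a greedy choice gives more than $s$ that share no entry.

Finally, $s$ missing types can spoil at most $s$ splittings that share no entry.
\end{proof}

\subsection{Bases, thin vectors, and catalysts}

\lembase*
\begin{proof}
Among the multisets reachable by 2-swaps, choose $X$ maximizing
$\sum_{\bv\in X}\phi(\bv)^2$. Suppose two members $\bu,\bv$ of $X$, possibly of the
same type, have $\phi(\bu)=\phi(\bv)$. A splitting as in (R1) would increase the sum
of squares, so $|\supp(\bu+\bv)|\le q+\ell$. Hence $\bu$ is a base and, since
$|\supp\bu|\ge q$, the type $\bv$ is an atom over $\bu$. Each value of $\phi$ is
therefore taken by at most $Q$ distinct types in $X$. All values of $\phi$ lie in
$[\Lambda^2]$.
\end{proof}

\lemzerosum*
\begin{proof}
The vector $-\bw$ is a sum of $\|\bw\|_1/2$ vectors $\be_a-\be_b$ with $a,b$ in the
same group, and these are thin. Adjoin them to the multiset, and partition the result
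into minimal nonempty zero-sum multisets. Merge those that contain an adjoined
vector, and remove the adjoined vectors to obtain the main part. It remains to show
that a minimal nonempty zero-sum multiset $W$ of thin vectors has size at most $B$.
We may assume that $\cS$ has rank exactly $R$, so that $R\le\Lambda$.

First project onto the coordinates outside $\cS$. Partition $W$ into \emph{bundles},
which are minimal nonempty multisets with projected sum zero. A bundle can be ordered
so that all projected partial sums have $\ell_1$ norm at most 2. To see this, suppose
that the current partial sum is nonzero in some coordinate. Some remaining vector has
the opposite sign there, and adding it gives norm at most $2+2-2$. By minimality, the
projected partial sums of positive length are distinct. A bundle therefore has at
most $(2d+1)^2\le4\Lambda^2$ members.

The sum of a bundle has $\ell_\infty$ norm at most $4\Lambda^3$. It lies in the
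$R$-dimensional space of vectors that are supported on $\cS$ and sum to zero on every
group. By the Steinitz lemma, the bundles can be ordered so that all partial sums have
$\ell_\infty$ norm at most $4R\Lambda^3$. The partial sums of positive length are
distinct by the minimality of $W$, and each is determined by $R$ fixed coordinates.
Hence there are at most $(8R\Lambda^3+1)^R\le\Lambda^{8R}$ bundles, and
$|W|\le4\Lambda^2\cdot\Lambda^{8R}\le B$.
\end{proof}

\lemcatalyst*
\begin{proof}
(a) Build a ladder greedily from $\mc H$, appending any atom that brings at least
three new letters, counted with multiplicity. Close a stage as soon as its rungs have
total size at least $t$; this total is then less than $t+\ell$. Since $\mc H$ contains
no catalyst, the process stops before the second stage closes. Let $\cS$ consist of
$\supp\bo$ and all the rungs. No further atom can be appended, so every $\bu\in\mc H$
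has $\bu([d]\setminus\cS)\le2$.

(b) Let $\cS_1$ be the union of the supports of $\bo$ and the members of $\cU$. Call an
atom $\bz\in\cV$ \emph{breakable} if, for some $\bu,\bu'\in\cU$, the sum
$\bz+\bu+\bu'$ has a present splitting $(\by_1,\by_2,\by_3)$ in which every entry has
a letter outside $\cS_1$. In that case,
\begin{equation}
  \label{eq:break}
  \hat\bz=\hat\by_1+\hat\by_2+\hat\by_3-\hat\bu-\hat\bu' .
\end{equation}
Extend the ladder of $\cU$ greedily, using only unbreakable atoms in $\cV$. The new
rungs are disjoint from $\cS_1$. If a third stage closed, (R3) would show that one of
its atoms is breakable. So the process stops earlier, with a core
$\cS\supseteq\cS_1$ of the stated size such that $\hat\bz$ is $\cS$-thin for every
unbreakable atom $\bz\in\cV$. The vectors $-\hat\bu$ with $\bu\in\cU$ are also
$\cS$-thin.

Given $\bv\in\cV$, atomize it. As long as the resulting sum has a positive term
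$\hat\bz$ with $\bz$ breakable, apply~\eqref{eq:break} and atomize
$\by_1,\by_2,\by_3$. The letters of $\bv$ outside $\cS_1$, of which there are at most
$\Lambda$ with multiplicity, are only redistributed among the positive terms. Each
application increases the number of terms holding such a letter by at least 2. There
are thus at most $\Lambda/2$ applications, and we end with at most
$\Lambda+(\Lambda/2)(3\Lambda+2)\le3\Lambda^2$ terms, all of which are pieces.
\end{proof}

\subsection{Producing a given type}

\lemextract*
\begin{proof}
Every core below has rank at most $R\triangleq4t+5\ell$. Put
\[ B\triangleq\Lambda^{8R+4},\qquad D\triangleq2\Lambda PB,\qquad H\triangleq D+2PD . \]
Atomize every member of $X$. Among the sub-multisets of the resulting atoms, let $Y$ be
minimal subject to $\hat Y-\hat\bv\in\Gamma$. Write
\[ \hat Y=\hat\bv+\hat W, \]
where $W$ is a multiset of atoms in $\cV$. By minimality,
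\begin{equation}
  \label{eq:minimal}
  \hat W-\hat\by\notin\Gamma\qquad\text{for every }\by\in Y .
\end{equation}
Call an atom \emph{heavy} in $Y$ (or in $W$) if it occurs there more than $H$ times. We
claim that
\[ |Y|\le K_1\triangleq HQ+2\Lambda B(2HQ+1). \]

\emph{Case 1: the heavy atoms of $Y$ contain a catalyst $\cU$.} Break every member of
$Y$ and of $W$ into pieces by Lemma~\ref{lem:catalyst}(b). The pieces from $Y$ and the
negatives of the pieces from $W$ are thin and sum to $\hat\bv$. Partition them by
Lemma~\ref{lem:zerosum}. The main part has size at most $2\Lambda B\le D$. Let $Y_1$
consist of the members of $Y$ that have a piece in the main part, so that
$|Y_1|\le D$.

Then $\hat Y_1-\hat\bv$ is the sum of the pieces from $Y_1$ outside the main part and
the pieces from $W$ whose negatives are in the main part. There are at most
$PD+D\le2PD$ of these. Form $Y_2$ by adding $2PD$ copies of each $\bu\in\cU$ to $Y_1$.
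These copies cancel all pieces of the form $-\hat\bu$, so
$\hat Y_2-\hat\bv\in\Gamma$. But $Y_2$ has at most $H$ copies of each $\bu\in\cU$, so it
is a proper sub-multiset of $Y$. This contradicts minimality, and Case 1 cannot occur.

\emph{Case 2: the heavy atoms of $W$ contain a catalyst $\cU$.} Form the pieces and
their partition as in Case 1, using this catalyst. Suppose that $|Y|>D$. Then some
member $\by$ of $Y$ has no piece in the main part. Let $E$ be the union of the parts
that contain a piece of this member. Then $E$ sums to zero and $|E|\le PB\le D$. Let
$W_1$ consist of the members of $W$ that contribute to $E$, so that $|W_1|\le D$.

Now $\hat W_1-\hat\by$ is the sum of the pieces from $W_1$ whose negatives are not in
$E$ and the pieces in $E$ from the other members of $Y$. Again there are at most $2PD$
of these. Adding $2PD$ copies of each $\bu\in\cU$ to $W_1$ gives $W_2\subseteq W$ with
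$\hat W_2-\hat\by\in\Gamma$. Hence $\hat W-\hat\by\in\Gamma$,
contradicting~\eqref{eq:minimal}. So $|Y|\le D\le K_1$.

\emph{Case 3: neither set of heavy atoms contains a catalyst.} Apply
Lemma~\ref{lem:catalyst}(a) to both sets, and take the union of the two cores. Each of
$Y$ and $W$ has at most $HQ$ members that are not heavy. The vectors $\hat\by$ for heavy
members of $Y$ and $-\hat\bw$ for heavy members of $W$ are thin, and their sum has
$\ell_1$ norm at most $2\Lambda(2HQ+1)$. Partition them by Lemma~\ref{lem:zerosum}. A
zero-sum part can be cancelled from the equation $\hat Y=\hat\bv+\hat W$, so by
minimality it contains no member of $Y$. All heavy members of $Y$ therefore lie in the
main part, and $|Y|\le K_1$. This proves the claim.

Let $X_1$ consist of the members of $X$ that contributed an atom to $Y$. Then
$|X_1|\le K_1$, and $\bz\triangleq\hat X_1-\hat\bv$ lies in $\Gamma$ and satisfies
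$\|\bz\|_1\le2\Lambda(K_1+1)$. Let $Z$ be a smallest multiset of atoms in $\cV$ with
$\hat Z=\bz$. There is no cancellation outside $\supp\bo$, so at most $\|\bz\|_1$ members
of $Z$ have a letter there. The other members give vectors that are thin for the core
$\supp\bo$ and whose sum has $\ell_1$ norm at most $(2\Lambda+1)\|\bz\|_1$. By the choice
of $Z$, they contain no nonempty zero-sum multiset. Lemma~\ref{lem:zerosum} now gives
\[ |Z|\le K\triangleq2\Lambda(K_1+1)\bigl(1+(2\Lambda+1)B\bigr). \]
Finally, $K\ge K_1$, and $K=\Lambda^{O(t)}$ because $\ell\le t$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:main}}
\label{app:compress}

\lemcompress*
\begin{proof}
\emph{Step 1: frames with few letters.} We first show that, for large enough $C'$, the
hypothesis extends to catalogs missing at most $2s$ types from a frame with $d=O(s^4)$
letters and arbitrary $L_g$. Given two solutions of a block, apply 2-swaps to each so as
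to minimize the sum of the squared Euclidean norms of its members.

Suppose that two members of one solution satisfy $\bu[a]-\bv[a]\ge(4s+2)d$. Then some
letter $b$ in the group of $a$ has $\bv[b]-\bu[b]\ge4s+2$. For each $n\in[4s+1]$,
replacing them by $\bu-n(\be_a-\be_b)$ and $\bv+n(\be_a-\be_b)$ lowers the sum of
squares. At most $4s$ values of $n$ produce a missing type, which is a contradiction.

So in every coordinate, all members of both solutions are within $(4s+2)d$ of their
common mean. Let $\bw$ be their entrywise minimum. Unless the solutions are already
equal, the set $\{\bv-\bw:\bv\in\cA,\ \bv\succeq\bw\}$ is a frame once we discard the
groups with total zero. Its width is at most $d+(8s+4)d^2\le s^{C'}$, and at most $2s$ of
its types are missing. By hypothesis, the two solutions are joined by $k$-swaps.

\medskip
\emph{Step 2: selecting letters.} Now let $\cA$ be any frame, and let
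$\cF\triangleq\cA\setminus\cV$ have size at most $s$. Put $N\triangleq8s+1$. A letter
$a\in\mc G_g$ is \emph{partial} in $\bff$ if $0<\bff[a]<L_g$. Build a set $\cT$ of
letters, starting from one arbitrary letter, as follows.
\begin{itemize}
\item For each pair $\bff,\bff'\in\cF$, add all letters on which they differ, or $N$ of
  them if there are more.
\item For each $\bff\in\cF$, add all of its partial letters, or $N$ of them if there are
  more.
\item Call a group \emph{active} if it contains a letter added so far. For each active
  group and each $\bff\in\cF$ that uses only one distinct letter in it, add that letter.
\end{itemize}
Let $\psi$ be the linear map that deletes the inactive groups and, in each active group,
merges the letters outside $\cT$ (if any) into one letter. Then $\psi(\cA)$ is a frame
with $O(s^4)$ letters. Any swap of images under $\psi$ lifts to a swap in $\cA$: we
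distribute the merged letters as required and hand out the inactive parts intact, in any
order we like.

\medskip
\emph{Step 3: locating the relevant gaps.} Fix two solutions $X,X'$ of a block with at
least two households. Call $\bv\in\cA$ \emph{suspect} if $\psi(\bv)\in\psi(\cF)$. Elements
that are not suspect lie in $\cV$. Apply 2-swaps to each solution so as to minimize its
number of suspect members, and then fix
\[ \cF_0\triangleq\{\bff\in\cF:\psi(\bff)=\psi(\bv)\text{ for some member }\bv\text{ of }X\text{ or }X'\}. \]
Take $\bff\in\cF_0$, a corresponding member $\bv$, and any other member $\bz$ of the same
solution. Then $\psi(\bff)+\psi(\bz)$ has at most $2s$ splittings in $\psi(\cA)$.
Otherwise one of them would avoid $\psi(\cF)$, and its lift would reduce the number of
suspects. This has two consequences.

First, moving from $\psi(\bff)$ to $\psi(\bz)$ by exchanging one letter at a time gives
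$\|\psi(\bff)-\psi(\bz)\|_1/2+1$ splittings, so $\|\psi(\bff)-\psi(\bz)\|_1\le4s$. Hence
$\psi(\bff)$ is within $\ell_1$ distance $4s$ of the common mean of $\psi(X)$ and
$\psi(X')$. Any two elements of $\cF_0$ therefore differ on at most $8s<N$ letters of
$\cT$. By the construction of $\cT$, they agree outside $\cT$.

Second, if $\cT$ contained $N$ partial letters of $\bff$, then~\eqref{eq:flips} would give
at least $2^{N/3}>2s$ splittings, because $\lfloor n/2\rfloor\ge n/3$ for $n\ge2$. So all
partial letters of $\bff$ lie in $\cT$. It follows that $\bff$ is supported on $\cT$ in
the active groups and uses one distinct letter in each inactive group.

All elements of $\cF_0$ thus use the same letter in each inactive group. Call it the
\emph{default} letter, choosing it arbitrarily if $\cF_0$ is empty. Call the other letters
of inactive groups \emph{tokens}. Define the \emph{flag} $\epsilon(\bv)$ to be 1 if $\bv$
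contains a token and 0 otherwise, and let
\begin{align*}
  \cV'&\triangleq\bigl((\psi(\cA)\setminus\psi(\cF))\times\{0,1\}\bigr)\cup
       \bigl(\psi(\cF_0)\times\{1\}\bigr),\\
  \mc W&\triangleq\{\bv\in\cA:(\psi(\bv),\epsilon(\bv))\in\cV'\}.
\end{align*}
We have $\mc W\subseteq\cV$, because a missing type with image in $\psi(\cF_0)$ belongs to
$\cF_0$ and so has no token. Also, every member of $X$ and $X'$ lies in $\mc W$. Indeed, a
suspect member agrees with some $\bff\in\cF_0$ on the active groups but is not equal to
$\bff$, so it has a token. We will join $X$ and $X'$ within $\mc W$.

\medskip
\emph{Step 4: matching the inactive parts.} A swap stays within $\mc W$ if it changes only
inactive parts and lowers no flag. We use such 2-swaps to give $X$ and $X'$ the same
multiset of inactive parts. Tokens are counted with multiplicity.

If a member $\bu$ has at least two more tokens than a member $\bv$, then it has more tokens
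in some inactive group. Exchange one of them for a default letter of $\bv$. Repeating this
in both solutions, we arrange that every member has $n$ or $n+1$ tokens, where $n$ is the
integer part of the common mean. If $n=0$, the total determines the multiset of inactive
parts, and we are done.

If $n\ge1$, record for each member its number of tokens in each inactive group, together
with a slack coordinate in $\{0,1\}$ that brings the sum to $n+1$. By the sorting theorem,
with upper bounds $L_g$ and 1, the two multisets of records are joined by 2-swaps. Each of
these is realized by redistributing the inactive letters of two members, and it leaves both
with at least $n\ge1$ tokens. Once the records agree, exchanging tokens of the same group
between pairs of members makes the inactive parts agree.

\medskip
\emph{Step 5: matching the rest.} Regard the flag as a group of two letters. Then $\cV'$
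misses at most $2s$ types from a frame with $O(s^4)$ letters. By Step 4, the images of $X$
and $X'$ in $\cV'$ have the same total, so by Step 1 they are joined by $k$-swaps. Each of
these swaps preserves the number of flags equal to 1. It therefore lifts to a $k$-swap in
$\mc W$ in which the inactive parts are handed out intact, according to their flags.

After these swaps, the two solutions have the same image in $\cV'$ and the same multiset of
inactive parts. Pair their members so that the images agree. We finish by exchanging
inactive parts between members with equal flags, and by exchanging letters outside $\cT$
within each active group. These 2-swaps preserve the image of every member, so they stay in
$\mc W$, and they transform one solution into the other.
\end{proof}

\end{document}
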